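\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\gft}{\mathsf{GFT}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\optD}{\mathsf{Opt}^{\mathrm D}}
\newcommand{\optF}{\mathsf{Opt}^{\mathrm F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\title{The Price of Corruption in Bilateral Trade, Market by Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

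\begin{document}
\maketitle

\begin{abstract}
In repeated bilateral trade under global budget balance, Lunghi, Castiglioni, and Marchesi obtain regret $\tilde O(T^{3/4})+O(C\log T)$ against the best budget-balanced distribution over prices, when a market with bounded density suffers a total corruption $C$. We study how far the corruption term can be improved once the market is fixed, allowing constants to depend on the market.

In every market where the best distribution beats the best fixed price, the right order is exactly $C$. In every market with a positive Lipschitz density, it is at least $C^{3/2}T^{-1/2}\log(eT/C)$, and this is the exact order if the valuations are also independent and log-concave. Both lower bounds hold under full feedback and with the market known. A single one-bit algorithm, which knows neither the market nor $C$, attains both exact orders up to an additive $\tilde O(T^{3/4})$. It also keeps $\tilde O(T^{3/4})$ regret against the best fixed price in adversarial environments.

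Finally, if the learner knows $C\ge2$ and knows that the market is uniform, the minimax regret under one-bit feedback is $\tilde\Theta(\min\{C,C^{1/8}T^{5/8}\}+C^{3/2}T^{-1/2})$.
\end{abstract}

\section{Introduction}

Bilateral trade asks how an intermediary should bring together a seller and a buyer with private valuations \citep{MS83}. In its online version \citep{CCCFL21}, a new pair of agents arrives in each of $T$ rounds. The learner offers $p_t$ to the seller and asks $q_t$ from the buyer, and it aims to maximize the cumulative Gain from Trade (GFT).

Under Global Budget Balance (GBB), introduced by \citet{BCCF24}, the profit of one round can pay for a subsidy in another. The natural benchmark is then the best \emph{distribution} over price pairs that breaks even in expectation. This benchmark cannot be learned in adversarial environments \citep{BCCF24}, but it can be learned in stochastic markets with bounded density \citep{LPCM26}.

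\citet{LCM26} connect the two cases through \emph{perturbed markets}, in which an adversary moves a market $\cP$ by a cumulative total variation distance $C$. Their regret bound is $\tilde O(T^{3/4})+O(C\log T)$. They expect a linear dependence on $C$, and they ask whether the logarithm is needed. Their bound treats all markets alike. An intermediary, however, operates in one particular market, which leads to our question:
\begin{center}
\emph{How much does corruption cost in a given market?}
\end{center}

\subsection{Our Results and Techniques}

Table~\ref{tab} summarizes our answers. For a fixed market, the factor $\log T$ can always be removed. Among markets with positive density, the cost is linear in $C$ if and only if some optimal policy for the \emph{unperturbed} market uses subsidies.

In textbook markets, such as those with independent uniform or truncated Gaussian valuations, the cost is of order $C^{3/2}T^{-1/2}\log(eT/C)$. No market with a positive Lipschitz density does better. In textbook markets, therefore, $\tilde O(T^{3/4})$ regret survives a corruption of $T^{5/6}$, rather than $T^{3/4}$, and the exponent $5/6$ is optimal.

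\begin{table}[ht]
\centering
\caption{The corruption term in the regret against $\optD$, with $\eps=C/T$. All markets have bounded density. Upper bounds have an additional $\tilde O(T^{3/4})$ term. Our constants depend on the market.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Unperturbed market & Corruption term\\
\midrule
\citet{LCM26} & any & $O(C\log T)$\\
\midrule
This work & any & $O(C)$\\
 & the best distribution beats the best fixed price & $\Theta(C)$\\
 & positive Lipschitz density & $\Omega(C\sqrt\eps\log(e/\eps))$\\
 & \quad also independent and log-concave & $\Theta(C\sqrt\eps\log(e/\eps))$\\
 & density bounded away from zero & $\Omega(C\eps\log(e/\eps))$, sometimes tight\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Late Windfalls}
The learner cannot borrow against future revenue, while the benchmark can. We show that every market that benefits from subsidies admits a \emph{windfall}: a distribution with at most three atoms on which the optimal policy has maximal GFT and still makes a profit. Placing the windfall at the end of the horizon gives the linear lower bound.

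\paragraph{Why the Exponent $3/2$?}
If a fixed price is optimal, the adversary attacks in two steps. Half of the corruption is spread over the whole horizon, and it makes a subsidy of order $\delta=\sqrt\eps$ optimal. The other half fills the first rounds with a market where this subsidy is valuable but revenue is scarce. The learner has no savings yet, and it loses order $\delta\log(1/\delta)$ in each of these rounds.

\paragraph{Adapting to the Spread}
A corrupted round changes the revenue of a pair $(p,q)$ by at most its \emph{spread} $|q-p|$. Our algorithm pays for the corruption in proportion to the spread of the benchmark. It runs one primal learner for each level of the Lagrange multiplier. This allows the analysis to choose the effective cap on the multiplier in hindsight.

\paragraph{Scope}
We make no claim about the worst case over markets that vary with $T$. For some markets whose optimum is a fixed price, our general bounds leave a gap. Related works are discussed in Appendix~\ref{app:related}.

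\section{Preliminaries}

\paragraph{Learning Protocol}
An oblivious adversary fixes distributions $\cL_1,\dots,\cL_T$ on $[0,1]^2$. The valuations $z_t=(s_t,b_t)\sim\cL_t$ are independent across rounds. In round $t$, the learner posts $a_t=(p_t,q_t)\in[0,1]^2$.

A pair $a=(p,q)$ \emph{trades} $z=(s,b)$ if $s\le p$ and $b\ge q$. In this case $\gft(a,z)=b-s$ and $\rev(a,z)=q-p$, and otherwise both are zero. We write $\gft_t(a)=\gft(a,z_t)$ and $\rev_t(a)=\rev(a,z_t)$. A pair is \emph{safe} if $p\le q$.

\paragraph{Feedback}
Under one-bit feedback, the learner sees only whether $a_t$ trades $z_t$. Under full feedback, it sees $z_t$ after posting.

\paragraph{Budget Balance}
Let $B_t=\sum_{\tau\le t}\rev_\tau(a_\tau)$. An algorithm is GBB if $B_T\ge0$ almost surely for every sequence of valuations.

\paragraph{Baselines}
For a (possibly signed) measure $Q$, let $G_Q(a)$ and $R_Q(a)$ be the integrals of $\gft(a,\cdot)$ and $\rev(a,\cdot)$. Functions of $a$ extend to distributions $\pi$ over pairs by taking expectations. Define
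\begin{gather*}
V(Q)=\sup\{G_Q(\pi):R_Q(\pi)\ge0\},\qquad F(Q)=\sup_pG_Q(p,p),\qquad r_Q=\sup_aR_Q(a),\\
D_Q(\lambda)=\sup_a\big(G_Q(a)+\lambda R_Q(a)\big),\qquad \spr(\pi)=\E_\pi|q-p|.
\end{gather*}
With $\bar\cL=\frac1T\sum_t\cL_t$, the two baselines are $\optF=\max_p\sum_t\gft_t(p,p)$ and $\optD=T\,V(\bar\cL)$.

\paragraph{Environment}
A \emph{market} is a distribution $\cP$ with density at most $1/\sigma$, for some $\sigma>0$, and with $\cP(b>s)>0$. Hence $r_\cP>0$ and $V(\cP)>0$. Let $\|\cdot\|$ denote the total variation distance, and let $c_t=\|\cL_t-\cP\|$. The environment has corruption at most $C\in[0,T]$ if $\sum_tc_t\le C$. Throughout, $\eps=C/T$, so that $\|\bar\cL-\cP\|\le\eps$.

The minimax regret of a market is
\[
\Reg_T(\cP,C)=\inf_{\text{GBB algorithms}}\ \sup_{\sum_tc_t\le C}\Big(\optD-\E\sum_t\gft_t(a_t)\Big),
\]
where algorithms receive one-bit feedback and may depend on $\cP$, $C$, and $T$. The \emph{price of corruption} is
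\[
\rho_\cP(\eps)=\limsup_{T\to\infty}\Reg_T(\cP,\eps T)/T .
\]
Our bounds involve the largest spread of a nearly optimal policy,
\[
\omega_\cP(\eps)=\max\{\spr(\pi):G_\cP(\pi)\ge V(\cP)-\eps,\ R_\cP(\pi)\ge-\eps\},
\]
and the increasing concave function $\varphi(x)=x\log(e/x)$ on $[0,1]$, with $\varphi(0)=0$. A subscript $\cP$ on asymptotic notation means that the constant depends on the market.

\begin{lemma}\label{lem:basic}
Let $Q,Q'$ be distributions and let $\cP$ be a market.
\begin{enumerate}
\item[(i)] $|G_Q(\pi)-G_{Q'}(\pi)|\le2\|Q-Q'\|$ and $|R_Q(\pi)-R_{Q'}(\pi)|\le\spr(\pi)\|Q-Q'\|$.
\item[(ii)] If $r_Q>0$ and $R_Q(\pi)\ge-\beta$ for some $\beta\ge0$, then $V(Q)\ge G_Q(\pi)-\beta/r_Q$.
\item[(iii)] $V(\cP)$ is attained by a distribution with at most two atoms. There is a \emph{shadow price} $\lambda\in[0,1/r_\cP]$ with $D_\cP(\lambda)=V(\cP)$. Every optimal $\pi$ is concentrated on the maximizers of $G_\cP+\lambda R_\cP$ and has $\lambda R_\cP(\pi)=0$.
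\item[(iv)] $\omega_\cP(k\eps)\le k\,\omega_\cP(\eps)$ for $k\ge1$, and $\omega_\cP(\eps)\to\omega_\cP(0)$ as $\eps\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The functions $\gft(a,\cdot)$ and $\rev(a,\cdot)$ range over intervals of length at most $2$ and $|q-p|$.

(ii) Mix $\pi$ with a pair of revenue $r>0$, giving the pair weight $\beta/(r+\beta)$. The mixture is feasible and the pair has nonnegative GFT. Let $r\to r_Q$.

(iii) $G_\cP$ and $R_\cP$ are continuous, so the points $(R_\cP(\pi),G_\cP(\pi))$ form the convex hull of a compact planar set. Since $r_\cP>0$, the optimum lies on a supporting line $G+\lambda R=V(\cP)$ with $\lambda\ge0$. This gives the two atoms and complementary slackness. Moreover, $\lambda r_\cP\le D_\cP(\lambda)\le1$.

(iv) The function $\omega_\cP$ is concave and nonnegative. The limit follows from weak compactness.
\end{proof}

\section{Main Results and Proof Plan}

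We begin with two lower bounds. Both remain true if the learner receives full feedback and is told $\cL_1,\dots,\cL_T$.

\begin{theorem}\label{thm:linear}
Let $\cP$ be a market such that either $V(\cP)>F(\cP)$, or $\cP$ has almost everywhere positive density and $\omega_\cP(0)>0$. Then $\Reg_T(\cP,C)=\Omega_\cP(C)$ for all $2\le C\le T$.
\end{theorem}

For an example, put half of the mass uniformly on $[0,.01]\times[.48,.49]$ and half on $[.51,.52]\times[.99,1]$. Then $F(\cP)=.24$. The even mixture of $(.52,.48)$ and $(.01,.48)$ has GFT $.36$ and positive revenue. All markets close to this one also have $V>F$.

\begin{theorem}\label{thm:floor}
Let the density of the market $\cP$ be bounded away from zero and $\alpha$-H\"older, where $\alpha\in[0,1]$. (For $\alpha=0$, no continuity is required.) Then, for all sufficiently large $T$ and all $2\le C\le T$,
\[
\Reg_T(\cP,C)=\Omega_\cP\big(C\,\eps^{1/(1+\alpha)}\log(e/\eps)\big).
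\]
\end{theorem}

On the positive side, one algorithm serves all markets.

\begin{theorem}\label{thm:upper}
There is a GBB algorithm with one-bit feedback, whose only input is $T$, for which each of the following holds with probability $1-O(1/T)$.
\begin{enumerate}
\item[(i)] In every environment, $\optF-\sum_t\gft_t(a_t)\le\tilde O(T^{3/4})$.
\item[(ii)] For every market $\cP$ and every environment with corruption at most $C$,
\[
\optD-\sum_t\gft_t(a_t)\le\tilde O(T^{3/4}/\sigma)+O_\cP\big(C\,\varphi(\omega_\cP(\eps))\big).
\]
\end{enumerate}
The last constant depends only on $r_\cP$. The last term can also be replaced by $O(C\log T)$, with an absolute constant.
\end{theorem}

\begin{corollary}\label{cor}
As $\eps\to0$, the following hold.
\begin{enumerate}
\item[(i)] Every market with $V(\cP)>F(\cP)$ has $\rho_\cP(\eps)=\Theta_\cP(\eps)$.
\item[(ii)] A market with almost everywhere positive density has $\rho_\cP(\eps)=\Theta_\cP(\eps)$ if some optimal distribution posts $p\ne q$ with positive probability. Otherwise, it has $\rho_\cP(\eps)=o(\eps)$.
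\item[(iii)] If the valuations are independent, with positive, Lipschitz, log-concave densities on $[0,1]$, then $\rho_\cP(\eps)=\Theta_\cP(\eps^{3/2}\log(1/\eps))$.
\item[(iv)] For each $\alpha\in[0,1]$, some market as in Theorem~\ref{thm:floor} has $\rho_\cP(\eps)=\Theta(\eps^{1+1/(1+\alpha)}\log(1/\eps))$.
\end{enumerate}
\end{corollary}

For the uniform market, we also determine the statistical part of the regret.

\begin{theorem}\label{thm:uniform}
Let $\cP$ be uniform on $[0,1]^2$. For all sufficiently large $T$,
\[
\Reg_T(\cP,C)=\begin{cases}\Theta(C)&\text{if }2\le C\le T^{5/7},\\ \tilde\Theta(C^{1/8}T^{5/8})&\text{if }T^{5/7}\le C\le T^{9/11},\\ \tilde\Theta(C^{3/2}T^{-1/2})&\text{if }T^{9/11}\le C\le T.\end{cases}
\]
\end{theorem}

Sections~\ref{sec:linear} and~\ref{sec:floor} prove the two lower bounds. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:together} derives the remaining results.

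\section{Subsidies Make Corruption Linear}\label{sec:linear}

Both lower bounds rest on the fact that the learner cannot borrow.

\begin{lemma}\label{lem:phases}
Let $\cL_t=Q_1$ for $t\le n$ and $\cL_t=Q_2$ for $t>n$. If $\lambda_1\ge\lambda_2\ge0$, then every GBB algorithm satisfies
\[
\E\sum_t\gft_t(a_t)\le nD_{Q_1}(\lambda_1)+(T-n)D_{Q_2}(\lambda_2).
\]
\end{lemma}
\begin{proof}
We have $B_n\ge0$ almost surely, since all later valuations could be $(1,0)$, on which no pair earns positive revenue. Hence
\[
\lambda_1B_n+\lambda_2(B_T-B_n)=(\lambda_1-\lambda_2)B_n+\lambda_2B_T\ge0 .
\]
Add this quantity to the GFT. Since $a_t$ is independent of $z_t$, each round contributes at most $D_{Q_1}(\lambda_1)$ or $D_{Q_2}(\lambda_2)$ in expectation.
\end{proof}

In the rest of this section, $\cP$ is as in Theorem~\ref{thm:linear}, $\lambda$ is a shadow price, and $V=V(\cP)$.

\begin{lemma}
We have $\lambda>0$, and $G_\cP+\lambda R_\cP$ has maximizers $a,a'$ with $R_\cP(a)>0>R_\cP(a')$.
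\end{lemma}
\begin{proof}
Under either hypothesis, some optimal $\pi$ has mass off the diagonal. Every maximizer has value $V>0$. It therefore trades with positive probability, and its revenue has the sign of $q-p$. Since $R_\cP(\pi)\ge0$, some maximizer $a=(p,q)$ has $q>p$.

Consider the chain $G_\cP(a)\le G_\cP(p,p)\le F(\cP)\le V$. The last inequality is strict under the first hypothesis, and the first is strict under the second. Thus $\lambda R_\cP(a)=V-G_\cP(a)>0$. It follows that $\lambda>0$ and $R_\cP(\pi)=0$, so some maximizer has negative revenue.
\end{proof}

Write $a=(p,q)$ and $a'=(p',q')$. Let $\pi$ put weights $w$ and $1-w$ on them, so that $R_\cP(\pi)=0$. Note that $G_\cP(a)<V<G_\cP(a')$.

\begin{lemma}[Windfall]\label{lem:windfall}
There is a distribution $Q$ with $G_Q(a)=G_Q(a')=D_Q(0)$ and $R_Q(\pi)>0$.
\end{lemma}
\begin{proof}
Let $\mu=q-p>0$ and $\delta=p'-q'>0$. If $w\mu>(1-w)\delta$, take the point mass at $(0,1)$. From now on, assume $w\mu\le(1-w)\delta$.

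Let $A$ and $A'$ be the sets of valuations traded by $a$ and $a'$. The condition $R_\cP(\pi)=0$ reads $w\mu\,\cP(A)=(1-w)\delta\,\cP(A')$. Consequently, $\cP(A')\le\cP(A)$ and
\begin{equation}\label{eq:balance}
(1-w)\delta\,\cP(A'\setminus A)\le w\mu\,\cP(A\setminus A').
\end{equation}
If $A\subseteq A'$, the two sets would differ by a null set, contradicting $G_\cP(a)<G_\cP(a')$. So $q'>q$ or $p'<p$. The reflection $(s,b)\mapsto(1-b,1-s)$, $(p,q)\mapsto(1-q,1-p)$ preserves GFT and revenue and exchanges these cases. We may thus assume $p<q<q'<p'$.

Now compare $a'$ with the fixed price $(q,q)$. Valuations traded by $a'$ but not by $(q,q)$ lie in $A'\setminus A$ and have $b-s\le1-q$. Valuations traded by $(q,q)$ but not by $a'$ have $b-s\ge0$. They include $A\setminus A'$, where $b-s\ge\mu$. Since $G_\cP(q,q)\le V<G_\cP(a')$, we get
\[
\mu\,\cP(A\setminus A')<(1-q)\,\cP(A'\setminus A).
\]
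Together with \eqref{eq:balance}, this gives $(1-w)\delta<w(1-q)$. Choose $y\in(q,q')$ with $(1-w)\delta<w(1-y)$.

Let $Q$ have atoms $(p,q)$, $(y,1)$, and $(y,q)$, with masses $\kappa/\mu$, $\kappa/(1-y)$, and $\kappa/(y-q)$, where $\kappa$ normalizes. Trading these atoms contributes $\kappa$, $\kappa$, and $-\kappa$ to the GFT. Any pair that trades the first two also trades the third, so $D_Q(0)=\kappa$. The pair $a$ trades only the first atom, and $a'$ trades only the second. Finally,
\[
R_Q(\pi)=\kappa\Big(w-\frac{(1-w)\delta}{1-y}\Big)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Use $Q$ in the last $n=\lfloor C/2\rfloor$ rounds and $\cP$ before. By Lemma~\ref{lem:phases} with multipliers $\lambda$ and $0$, the learner obtains at most $(T-n)V+nD_Q(0)$.

Let $W=R_Q(\pi)\in(0,w]$ and $\Delta=R_\cP(a)-R_\cP(a')\in(0,2]$. Obtain $\pi'$ from $\pi$ by moving weight $\theta=nW/(2T)$ from $a$ to $a'$. This lowers the revenue of each round by at most $2\theta$. The total revenue of $\pi'$ is therefore at least $nW-2\theta T=0$.

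Moreover, $G_Q(\pi')=D_Q(0)$ and $G_\cP(\pi')=V+\lambda\theta\Delta$. The regret is at least $(T-n)\lambda\theta\Delta\ge\lambda\Delta WC/16$.
\end{proof}

\section{A Lower Bound for All Markets With Density Bounded Below}\label{sec:floor}

We now prove Theorem~\ref{thm:floor}. Let $f\ge f_0>0$ be the density, and write $V=V(\cP)$ and $r=r_\cP$. By Theorem~\ref{thm:linear}, we may assume $\omega_\cP(0)=0$. Then $G_\cP(p^*,p^*)=V$ for some $p^*\in(0,1)$.

It suffices to treat $\eps\le\eps_0$ for a small $\eps_0=\eps_0(\cP)$, because $\Reg_T(\cP,C)$ is nondecreasing in $C$. In this section, asymptotic notation refers to $\eps\to0$ with $\cP$ fixed. For a constant $N=N(\cP)$ chosen below, set
\[
h=\frac{\min\{p^*,1-p^*\}}2,\qquad m=\frac\eps4,\qquad \delta=\Big(\frac mN\Big)^{1/(1+\alpha)},\qquad \ell=2\delta+\frac m{f_0h}=O(\delta).
\]
The box $\cB=(p^*+\delta,p^*+\ell)\times(p^*-\ell,p^*-\delta)$ consists of pairs that pay a subsidy between $2\delta$ and $2\ell$.

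\subsection{Making a Subsidy Optimal}

\begin{lemma}\label{lem:tilt}
There are a market $\cP'$ with $\|\cP'-\cP\|\le\eps/2$ and an optimal distribution $\pi$ for $\cP'$ such that $\pi(\cB)\ge4/5$ and $p-q\le2\ell$ on the support of $\pi$.
\end{lemma}
\begin{proof}
Let $U(\cdot)$ denote the uniform distribution on a set. Define $\cP'=\cP+m(\nu_1+\nu_2)$, where
\begin{align*}
\nu_1&=U\big([p^*+\delta,p^*+2\delta]\times[1-h,1]\big)-U\big([p^*+2\delta,p^*+\ell]\times[1-h,1]\big),\\
\nu_2&=U\big([0,h]\times[p^*-2\delta,p^*-\delta]\big)-U\big([0,h]\times[p^*-\ell,p^*-2\delta]\big).
\end{align*}
This removes density $f_0$ from two disjoint rectangles. So $\cP'$ is a market with $\|\cP'-\cP\|\le2m$ and $r_{\cP'}\ge r/2$.

\emph{The effect on the GFT.} Let $\Gamma=G_{\nu_1+\nu_2}$. Let $\tau$ be the piecewise linear function that vanishes outside $(\delta,\ell)$ and equals $1$ at $2\delta$. Replace $b-s$ by $b-p^*$ on the support of $\nu_1$, and by $p^*-s$ on the support of $\nu_2$. Up to an error of at most $4\ell$, this gives
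\[
\Gamma(p,q)\approx\tau(p-p^*)\,\E_{b\sim U[1-h,1]}[(b-p^*)\I(b\ge q)]+\tau(p^*-q)\,\E_{s\sim U[0,h]}[(p^*-s)\I(s\le p)].
\]
Both expectations are nonnegative. Their maxima, $1-p^*-h/2$ and $p^*-h/2$, are attained for all pairs near $(p^*,p^*)$. These maxima are both at least $h$, and they sum to $1-h$. Writing $a_x=(p^*+x,p^*-x)$, we obtain
\begin{equation}\label{eq:gamma}
-4\ell\le\Gamma(a)\le1-h-h\,\I(a\notin\cB)+4\ell,\qquad\Gamma(a_{2\delta})\ge1-h-4\ell.
\end{equation}

\emph{A good policy for $\cP'$.} The function $x\mapsto G_\cP(a_x)$ is Lipschitz. For $\alpha>0$, its derivative
\[
\int_{p^*-x}^1(b-p^*-x)f(p^*+x,b)\,db+\int_0^{p^*+x}(p^*-x-s)f(s,p^*-x)\,ds
\]
is $\alpha$-H\"older. The trade probability of $a_x$ is also Lipschitz. Hence, for some constants $k_1,k_2$,
\[
G_\cP(a_x)=V+k_1x+O(|x|^{1+\alpha}),\qquad R_\cP(a_x)=k_2x+O(x^2).
\]
Let $w=h/20$. Let $\pi_0$ post $a_x$, where $x=2\delta$ with probability $1-w$ and $x=-2\delta(1-w)/w$ otherwise. Since $\E x=0$, there is a constant $K$, independent of $N$, such that
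\[
G_\cP(\pi_0)\ge V-K\delta^{1+\alpha},\qquad R_\cP(\pi_0)\ge-K\delta^{1+\alpha}.
\]
Passing to $\cP'$ changes the revenue of $\pi_0$ by $O(m\delta)=o(m)$. By \eqref{eq:gamma}, $\Gamma(\pi_0)\ge1-h-h/20-4\ell$. Set $N=20K(1+2/r)/h$, so that $K(1+2/r)\delta^{1+\alpha}=mh/20$. Lemma~\ref{lem:basic}(ii) then yields
\begin{equation}\label{eq:Vlower}
V(\cP')\ge V+m\big(1-h-h/10-o(1)\big).
\end{equation}

\emph{The optimal policy for $\cP'$.} Let $\pi$ be optimal for $\cP'$, with at most two atoms. By \eqref{eq:Vlower} and Lemma~\ref{lem:basic}(i), we have $G_\cP(\pi)\ge V-\eps$ and $R_\cP(\pi)\ge-2m\,\spr(\pi)\ge-\eps$. Hence $\spr(\pi)\le\omega_\cP(\eps)=o(1)$. Lemma~\ref{lem:basic}(ii) now gives $G_\cP(\pi)\le V+o(m)$. By \eqref{eq:gamma},
\[
V(\cP')=G_\cP(\pi)+m\Gamma(\pi)\le V+m\big(1-h-h\,\pi(\cB^c)+o(1)\big).
\]
Comparing with \eqref{eq:Vlower} shows that $\pi(\cB^c)\le1/10+o(1)\le1/5$.

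Every pair in $\cB$ has negative revenue under $\cP'$. Since $\pi$ is feasible, it has one atom in $\cB$, and its other atom is safe.
\end{proof}

Diagonal pairs lie outside $\cB$, so \eqref{eq:gamma} and \eqref{eq:Vlower} also give $V(\cP')-F(\cP')=\Omega(\eps)$. In particular, Corollary~\ref{cor}(iii) cannot be obtained by competing with the best fixed price.

\subsection{Making Revenue Scarce}

Let $Y\in[\delta,h]$ have the equal-revenue law $\Pr(Y\ge y)=\delta/y$. Its mean is $\delta\Lambda$, where $\Lambda=1+\log(h/\delta)$. Let $Q$ be the even mixture of two \emph{wings},
\[
(s,b)=(p^*-\delta-Y,\ p^*-\delta)\qquad\text{and}\qquad(s,b)=(p^*+\delta,\ p^*+\delta+Y).
\]

\begin{lemma}\label{lem:wings}
We have $G_Q\ge0$ everywhere, $G_Q=\delta\Lambda$ on $\cB$, and $D_Q(\Lambda/5)\le\frac35\delta\Lambda$.
\end{lemma}
\begin{proof}
On both wings $b-s=Y>0$, and pairs in $\cB$ always trade. This proves the first two claims.

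A pair that trades a point on each wing has $p-q\ge2\delta$ and always trades. Its Lagrangian value is at most $\delta\Lambda-\frac25\delta\Lambda$.

Any other pair has GFT at most $\delta\Lambda/2$. If its margin is $y=q-p>0$, it trades only when $Y\ge y$, so its revenue is at most $\delta/2$. Its Lagrangian value is thus at most $(\frac12+\frac1{10})\delta\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Use $Q$ in the first $n=\lfloor C/2\rfloor$ rounds and $\cP'$ afterwards. The corruption is at most $C$. The shadow price of $\cP'$ is at most $2/r\le\Lambda/5$. By Lemmas~\ref{lem:phases} and~\ref{lem:wings}, the learner obtains at most $\frac35n\delta\Lambda+(T-n)V(\cP')$.

The distribution $\pi$ of Lemma~\ref{lem:tilt} has $G_Q(\pi)\ge\frac45\delta\Lambda$ and $R_{\bar\cL}(\pi)\ge-2\ell n/T$. Since $r_{\bar\cL}\ge r/2$, Lemma~\ref{lem:basic}(ii) gives
\[
\optD\ge\tfrac45n\delta\Lambda+(T-n)V(\cP')-4\ell n/r .
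\]
Since $\ell=O(\delta)$ and $\Lambda\to\infty$, the regret is at least $n\delta\Lambda/10=\Omega(C\eps^{1/(1+\alpha)}\log(e/\eps))$.
\end{proof}

\section{A Primal-Dual Algorithm That Adapts to the Spread}\label{sec:alg}

Algorithm~\ref{alg} takes a finite set of prices $\cS\subseteq[0,1]$ that contains $0$ and $1$. Let $J_0=\lceil\log_2T\rceil+1$ and $M=2J_0+2$. The menu $\cA$ consists of $\cS^2$ and of all pairs in $[0,1]^2$ of the form $(y,y+2^{-j})$ or $(y-2^{-j},y)$, with $y\in\cS$ and $j\in[J_0]$. The primal reward is $H_t(a)=\gft_t(a)+\lambda_t\rev_t(a)$.

\begin{algorithm}[ht]
\caption{One learner per level}\label{alg}
\begin{algorithmic}[1]
\State For $j=0,\dots,M-2$, start a copy of \textsf{Primal} on $\cA$
\State For $j=M-1,M$, start a copy of \textsf{Primal} on the safe pairs of $\cA$
\For{$t=1,\dots,T$}
\State $\lambda_t\gets\max\{0,M-B_{t-1}/\sqrt T\}$ and $j_t\gets\lfloor\lambda_t\rfloor$
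\State Post the pair chosen by copy $j_t$, and update this copy with $\lambda_t$ and the feedback
\EndFor
\end{algorithmic}
\end{algorithm}

\textsf{Primal} is essentially the learner of \citet{LCM26}, modified to explore safely. Appendix~\ref{app:primal} gives a full proof of its guarantee.

\begin{lemma}\label{lem:primal}
Consider a menu with $N$ pairs, whose numbers of distinct seller prices and distinct buyer prices sum to $m$. Let the set $\mathcal T$ of active rounds and the multipliers $\lambda_t\in[0,M]$ be predictable. With probability $1-O(T^{-2})$, for all $a$ in the menu,
\[
\sum_{t\in\mathcal T}\big(H_t(a)-H_t(a_t)\big)=O\big(M\log(NT)\,(\sqrt{NT}+m^{1/3}T^{2/3})\big).
\]
If all pairs in the menu are safe, then so are all posted pairs.
\end{lemma}

For $a=(p,q)$, obtain $\hat a=(\hat p,\hat q)$ by rounding $p$ up and $q$ down to $\cS$. Let $\eta(a)=(\hat p-p)+(q-\hat q)$ be the rounding error.

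\begin{proposition}\label{prop}
Algorithm~\ref{alg} is GBB. Let $n=|\cS|$ and $\mathcal E=n\sqrt T+n^{1/3}T^{2/3}$. Each of the following holds with probability $1-O(1/T)$.
\begin{enumerate}
\item[(i)] For all $p$, we have $\sum_t(\gft_t(p,p)-\gft_t(a_t))\le\tilde O(\mathcal E+\eta(p,p)T)$.
\item[(ii)] Fix a market $\cP$, a maximizer $a_0$ of $R_\cP$, and a distribution $\pi$ with $R_{\bar\cL}(\pi)\ge0$. Let $x=\spr(\pi)$ and $\bar\eta=\eta(\pi)+\eta(a_0)$. Then
\[
TG_{\bar\cL}(\pi)-\sum_t\gft_t(a_t)\le\tilde O\Big(\mathcal E+\frac{\bar\eta T}\sigma\Big)+O\Big(Cx\log\min\Big\{T,\frac2{xr_\cP}\Big\}\Big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
If $B_{t-1}<1$, then $j_t\ge M-1$ and the posted pair is safe. Hence $B_t\ge0$ in all rounds.

\emph{The dual term.} The potential $\Psi(B)=\int_0^B\max\{0,M-y/\sqrt T\}\,dy$ is at most $M^2\sqrt T/2$. It satisfies
\[
\Psi(B_t)-\Psi(B_{t-1})\ge\lambda_t\rev_t(a_t)-1/(2\sqrt T).
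\]
Therefore $\sum_t\lambda_t\rev_t(a_t)=\tilde O(\sqrt T)$. Now apply Lemma~\ref{lem:primal} to every copy. With probability $1-O(1/T)$, for all distributions $\pi_0,\dots,\pi_M$ on the respective menus,
\begin{equation}\label{eq:master}
\sum_t\gft_t(a_t)\ge\sum_tH_t(\pi_{j_t})-\tilde O(\mathcal E).
\end{equation}

\emph{Rounding.} Every valuation traded by $a$ is traded by $\hat a$. Let $I(a,z)$ indicate that $\hat a$ trades $z$ while $a$ does not. In that case, $b-s\ge\hat q-\hat p=q-p-\eta(a)$. Hence, for $g\in\{\gft,\rev\}$,
\begin{equation}\label{eq:round}
g(\hat a,z)\ge g(a,z)-|q-p|\,I(a,z)-\eta(a).
\end{equation}

\emph{Widening.} For $J\le J_0$, associate with $a$ the $2J$ safe pairs $(\hat p,\hat p+2^{-j})$ and $(\hat q-2^{-j},\hat q)$, where $j\in[J]$. Replace any of them that leaves the unit square by $(0,0)$. Let $W_J(a,z)\ge0$ be their total revenue on $z$.

For $y\le1$, we have $\sum_{j=1}^J2^{-j}\I(2^{-j}\le y)\ge y-2^{-J}$. If $a$ trades $z$, apply this with $y=b-\hat p$ and with $y=\hat q-s$. We obtain
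\begin{equation}\label{eq:widen}
W_J(a,z)\ge\gft(a,z)+\rev(a,z)-\eta(a)-2^{1-J}.
\end{equation}
This inequality is trivial if $a$ does not trade $z$.

\emph{Proof of (i).} Let $a=(p,p)$. On levels $j\le M-2$, compare with $\hat a$. By \eqref{eq:round}, $H_t(\hat a)\ge\gft_t(a)-(1+M)\eta(a)$.

On the top two levels, compare with the uniform distribution on the $2J_0$ widened pairs. There $\lambda_t\ge2J_0$, so by \eqref{eq:widen} the reward is at least $\gft_t(a)-\eta(a)-1/T$. Now apply \eqref{eq:master}.

\emph{Proof of (ii).} Write $G_t,R_t$ for $G_{\cL_t},R_{\cL_t}$, and let $r=r_\cP$. Set
\[
J=\min\big\{J_0,\lceil\log_2(2/(xr))\rceil\big\},\qquad d_t=x(2c_t+\eps).
\]
Then $2^{1-J}\le xr+1/T$ and $\sum_td_t\le3xC$. By Lemma~\ref{lem:basic}(i), $R_t(\pi)\ge-x(c_t+\eps)$.

On levels $j\le2J$, compare with the law $\hat\pi$ of $\hat a$ for $a\sim\pi$. The probability that $I(a,z_t)=1$ is at most $\eta(a)/\sigma+c_t$. By \eqref{eq:round}, and since $\lambda_t<2J+1$,
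\[
G_t(\hat\pi)+\lambda_tR_t(\hat\pi)\ge G_t(\pi)-(2J+2)(d_t+2\bar\eta/\sigma).
\]

For the remaining levels, let $a^\circ=\hat a_0$ if this pair is safe, and let $a^\circ=(0,0)$ otherwise. In both cases $R_\cP(a^\circ)\ge r-\eta(a_0)$. As $a^\circ$ is safe and $x\le1$,
\[
R_t(a^\circ)\ge xR_t(a^\circ)\ge xr-\eta(a_0)-xc_t .
\]
Let $\pi'$ draw $a\sim\pi$ and then choose uniformly among $a^\circ$ and the $2J$ widened pairs of $a$. It posts only safe pairs. By \eqref{eq:widen}, whenever $\lambda_t\ge2J+1$,
\begin{align*}
G_t(\pi')+\lambda_tR_t(\pi')&\ge(2J+1)R_t(\pi')\\
&\ge G_t(\pi)+R_t(\pi)-\eta(\pi)-2^{1-J}+R_t(a^\circ)\\
&\ge G_t(\pi)-d_t-\bar\eta-1/T .
\end{align*}

The comparators $\hat\pi$ and $\pi'$ are deterministic, and $\lambda_t$ is predictable. By Azuma's inequality, replacing $H_t$ in \eqref{eq:master} by $G_t+\lambda_tR_t$ costs $\tilde O(\sqrt T)$. Summing the bounds over $t$ completes the proof.
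\end{proof}

\section{Putting Everything Together}\label{sec:together}

The benchmark of the perturbed market is nearly optimal for the unperturbed one.

\begin{lemma}\label{lem:bench}
There is a distribution $\pi$ with $R_{\bar\cL}(\pi)\ge0$ and $TG_{\bar\cL}(\pi)\ge\optD-1$, such that $G_\cP(\pi)\ge V(\cP)-7\eps/r_\cP$ and $R_\cP(\pi)\ge-\eps$.
\end{lemma}
\begin{proof}
Take a feasible $\pi$ within $\min\{\eps,1/T\}$ of $V(\bar\cL)$. For $\eps=0$, the optimum is attained. The revenue bound follows from Lemma~\ref{lem:basic}(i), and the GFT bound is trivial if $\eps>r_\cP/2$.

Otherwise, $r_{\bar\cL}\ge r_\cP/2$. Apply Lemma~\ref{lem:basic}(i) and (ii) to an optimal distribution for $\cP$. This gives $V(\bar\cL)\ge V(\cP)-2\eps-2\eps/r_\cP$. Hence $G_\cP(\pi)\ge V(\cP)-5\eps-2\eps/r_\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\cS=\{0,1/K,\dots,1\}$ with $K=\lceil T^{1/4}\rceil$. Then $\mathcal E=O(T^{3/4})$, and all rounding errors are at most $2/K$. Part (i) is Proposition~\ref{prop}(i).

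For part (ii), apply Proposition~\ref{prop}(ii) to the distribution of Lemma~\ref{lem:bench}. By Lemma~\ref{lem:basic}(iv), its spread satisfies $x\le7\omega_\cP(\eps)/r_\cP$. Since $\varphi$ is increasing and concave, $\varphi(x)\le7\varphi(\omega_\cP(\eps))/r_\cP$. The alternative bound $O(C\log T)$ follows from $x\le1$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:markets}.

\begin{lemma}\label{lem:growth}
Consider the following \emph{growth condition} with exponent $k$: there are $\lambda\ge0$, $c>0$, and a diagonal pair $a^*$ such that $G_\cP(a)+\lambda R_\cP(a)\le V(\cP)-c|a-a^*|^k$ for all $a$.
\begin{enumerate}
\item[(i)] It holds with $k=2$ if the valuations are independent, their densities are bounded above and away from zero, and $\Pr(s\le p)$ and $\Pr(b\ge q)$ are log-concave functions.
\item[(ii)] For each $\alpha\in[0,1)$, it holds with $k=1+\alpha$ for some market as in Theorem~\ref{thm:floor}.
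\end{enumerate}
\end{lemma}

Under the growth condition, Jensen's inequality shows that
\begin{equation}\label{eq:local}
G_\cP(\pi)\ge V(\cP)-\eps\ \text{ and }\ R_\cP(\pi)\ge-\eps\quad\Longrightarrow\quad\E_\pi|a-a^*|\le\big((1+\lambda)\eps/c\big)^{1/k}.
\end{equation}
In particular, $\omega_\cP(\eps)=O_\cP(\eps^{1/k})$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:upper} gives $\rho_\cP(\eps)=O_\cP(\eps\,\varphi(\omega_\cP(\eps)))$. Parts (i) and (ii) follow from this bound, Theorem~\ref{thm:linear}, and Lemma~\ref{lem:basic}(iv).

A log-concave density has log-concave distribution and survival functions \citep{BB05}. Parts (iii) and (iv) then follow from Lemma~\ref{lem:growth}, \eqref{eq:local}, and Theorem~\ref{thm:floor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}, upper bounds]
Write $p=\frac12+u$ and $q=\frac12+v$. In the uniform market,
\begin{equation}\label{eq:unif}
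G_\cP+\tfrac12R_\cP=\frac18-\frac{u^2+v^2}4-\frac{(u-v)^2}4+uv(u-v)\le\frac18-\frac{u^2+v^2}4+u^2v^2\le\frac18-\frac{u^2+v^2}8 .
\end{equation}
Hence $V(\cP)=1/8$ and $\optD\le TD_{\bar\cL}(1/2)\le T/8+3C$. Always posting $(\frac12,\frac12)$ therefore has regret at most $5C$.

For $C\ge T^{5/7}$, let $X=\sqrt\eps$ and $\zeta=\eps^{1/8}T^{-1/4}\le X$. Let $\cS$ contain $0,\frac13,\frac23,1$ and all points of $[0,1]$ of the form $\frac12\pm X((1+\zeta/X)^k-1)$, with $k\ge0$ an integer. Then $n=\tilde O(X/\zeta)$. Rounding moves a price $y$ by at most $\zeta(1+|y-\frac12|/X)$, and $a_0=(\frac13,\frac23)$ needs no rounding.

By \eqref{eq:local} and \eqref{eq:unif}, the distribution of Lemma~\ref{lem:bench} has $x=O(X)$ and $\bar\eta=O(\zeta)$. Proposition~\ref{prop}(ii) bounds the expected regret by
\[
\tilde O\big(\eps^{3/8}T^{3/4}+\eps^{1/8}T^{3/4}+C\sqrt\eps\big)=\tilde O\big(C^{1/8}T^{5/8}+C^{3/2}T^{-1/2}\big).
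\]
The matching lower bounds are proved in Appendix~\ref{app:uniform}.
\end{proof}

\appendix

\section{Additional Related Works}\label{app:related}

The closest work is \citet{LCM26}, from which we take the model, the primal-dual approach, and the primal learner. For adversarial valuations, \citet{BCCF24} prove that linear regret against $\optD$ is unavoidable, and \citet{MST26} show that the optimal competitive ratio is $2$. \citet{CJLZ25} prove an $\Omega(T^{3/4})$ bound against $\optF$ for unknown correlated markets. These lower bounds use specially designed instances. Theorems~\ref{thm:linear} and~\ref{thm:floor} instead apply to every market that meets their hypotheses.

In online allocation, additive corruption terms appear in \citet{BLM23}. \citet{BLMSX25} bound the regret in terms of the spending pattern of the benchmark, which is close in spirit to our use of the spread.

Several of our tools are borrowed. Two-phase lower bounds for long-term constraints go back to \citet{MTY09}. The nonnegativity of all intermediate budgets, two-atom optima, outward rounding, and geometric widening appear in \citet{BCCF24}. Restoring feasibility by mixing, as in Lemma~\ref{lem:basic}(ii), is used by \citet{LPCM26}. Reading the multiplier off the budget is the virtual-queue method \citep{N10}. The equal-revenue distribution is a classical device in auction theory. The perturbations that hide the best price in Appendix~\ref{app:uniform} follow \citet{CCCFL23}.

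\section{Omitted Proof From Section~\ref{sec:alg}}\label{app:primal}

We describe \textsf{Primal} and prove Lemma~\ref{lem:primal}. The decomposition of the GFT is from \citet{LPCM26}. The implicit exploration analysis follows \citet{KNVM14} and \citet{N15}.

\paragraph{Losses}
For $U$ uniform on $[0,1]$ and $a=(p,q)$, let
\[
X^0_t(a)=(1+\lambda_t)\rev_t(a),\qquad X^1_t(a)=\I(s_t\le U\le p,\ b_t\ge q),\qquad X^2_t(a)=\I(s_t\le p,\ q\le U\le b_t).
\]
Then $\E_U\sum_iX_t^i(a)=H_t(a)$. Define
\[
Y^i_t=\frac12-\frac{X^i_t}{2(M+1)}\in[0,1],\qquad \ell_t=\E_U\sum_iY^i_t=\frac32-\frac{H_t}{2(M+1)}\in[1,2].
\]
The $0$-cell of a pair is the pair itself. Its $1$-cell consists of the pairs in the menu with the same buyer price, and its $2$-cell of those with the same seller price.

\paragraph{The Learner}
Set $\xi=\min\{1/3,(m/T)^{1/3}\}$, $S=3N+m/\xi$, and $\gamma=(ST)^{-1/2}$. The learner keeps a distribution $w_t$ on the menu, initially uniform.

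In an active round, it draws $(\tilde p,\tilde q)\sim w_t$, a uniform $U$, and a type $i\in\{0,1,2\}$ with probabilities $(\xi_0,\xi_1,\xi_2)=(1-2\xi,\xi,\xi)$. According to $i$, it posts $(\tilde p,\tilde q)$, $(U,\tilde q)$, or $(\tilde p,U)$. The feedback determines $Y^i_t$ on the $i$-cell of $(\tilde p,\tilde q)$.

If the menu is safe but the chosen pair is not, the learner posts $(0,0)$ instead. No information is lost, because $X^i_t$ then vanishes on the cell.

Let $\theta_t$ be $\xi_i$ times the $w_t$-mass of this cell. On the cell, set $\hat\ell_t=Y^i_t/\theta_t$ and $\tilde\ell_t=Y^i_t/(\theta_t+\gamma)$. Elsewhere, set both to zero. The update is $w_{t+1}\propto w_t\exp(-\gamma\tilde\ell_t)$.

\paragraph{Analysis}
Below, sums range over active rounds, and $\E_t$ conditions on the past and on $z_t$. We have $\E_t\hat\ell_t=\ell_t$. The variable $Z_t=1/(\xi_i(\theta_t+\gamma))$ satisfies
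\[
\langle w_t,\tilde\ell_t^2\rangle\le Z_t,\qquad\langle w_t,\hat\ell_t-\tilde\ell_t\rangle\le\gamma Z_t,\qquad\E_tZ_t\le S,\qquad\xi\gamma Z_t\le1 .
\]
Moreover, $0\le\langle w_t,\hat\ell_t\rangle\le1/\xi_i$, so $\E_t\langle w_t,\hat\ell_t\rangle^2\le S$. Elementary bounds on the exponential give
\begin{gather*}
\E_te^{\gamma\tilde\ell_t(a)}\le\E_t[1+\gamma\hat\ell_t(a)]\le e^{\gamma\ell_t(a)},\\
\E_te^{-\gamma\langle w_t,\hat\ell_t\rangle}\le e^{-\gamma\langle w_t,\ell_t\rangle+\gamma^2S},\qquad\E_te^{\xi\gamma Z_t}\le e^{2\xi\gamma S}.
\end{gather*}
Apply Markov's inequality to the corresponding supermartingales, and let $L=\log(NT^2)$. With probability $1-O(T^{-2})$, for all $a$ in the menu,
\[
\sum_t(\tilde\ell_t(a)-\ell_t(a))\le\frac L\gamma,\qquad\sum_t\langle w_t,\ell_t-\hat\ell_t\rangle\le\gamma ST+\frac L\gamma,\qquad\gamma\sum_tZ_t\le2\gamma ST+\frac L\xi .
\]
The standard bound for exponential weights with nonnegative losses is
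\[
\sum_t\big(\langle w_t,\tilde\ell_t\rangle-\tilde\ell_t(a)\big)\le\frac{\log N}\gamma+\frac\gamma2\sum_t\langle w_t,\tilde\ell_t^2\rangle .
\]
Combining these inequalities yields $\sum_t(\langle w_t,\ell_t\rangle-\ell_t(a))=O(L\sqrt{ST})$.

Finally, $\E_t\ell_t(a_t)\le\langle w_t,\ell_t\rangle+2\xi$. By Azuma's inequality, $\sum_t(\ell_t(a_t)-\ell_t(a))=O(L\sqrt{ST}+\xi T)$. Since $m\le2N$, both $\sqrt{ST}$ and $\xi T$ are $O(\sqrt{NT}+m^{1/3}T^{2/3})$. Multiplying by $2(M+1)$ proves the lemma.\qed

\section{Omitted Proofs From Section~\ref{sec:together}}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:markets}

\paragraph{Part (i)}
Parametrize the prices by $\Pr(s\le p(u))=e^{-u}$ and $\Pr(b\ge q(v))=e^{-v}$, for $u,v\ge0$. By log-concavity, $p$ is convex and decreasing, and $q$ is concave and increasing.

Let $E$ be a standard exponential variable. Conditional on a trade, the mean valuations are $\bar p(u)=\E p(u+E)$ and $\bar q(v)=\E q(v+E)$. For any $\lambda\ge0$, the Lagrangian $H=G_\cP+\lambda R_\cP$ equals $e^{-u-v}g(u,v)$, where
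\[
g(u,v)=(\bar q+\lambda q)(v)-(\bar p+\lambda p)(u).
\]
Since $\bar q'=\bar q-q$, we have $\bar q''(v)=\E q'(v+E)-q'(v)$ almost everywhere. The function $q'$ is nonincreasing, and it lies between two positive multiples of $e^{-v}$. So $q'(v+E)\le q'(v)/2$ with constant probability, and $\bar q''(v)\le-c\,e^{-v}$ for some $c>0$. The same argument applies to $-\bar p$.

Thus $g$ is strongly concave on bounded sets. As $g\le1+\lambda$, the function $\log H=-u-v+\log g$ is strongly concave on bounded subsets of the convex set $\{g>0\}$.

Now let $\lambda$ be a shadow price. Then $H$ has a unique maximizer $a^*=(p^*,q^*)$, and $H$ decreases at least quadratically near it. The change of variables is locally bi-Lipschitz, and $[0,1]^2$ is compact. Hence $H(a)\le V(\cP)-c'|a-a^*|^2$ for all $a$ and some $c'>0$.

By Lemma~\ref{lem:basic}(iii), the point mass at $a^*$ is optimal, so $p^*\le q^*$. If $p^*<q^*$, the pair $(p^*,p^*)$ would have strictly larger GFT. So $a^*$ is diagonal.

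\paragraph{Part (ii)}
Take independent valuations with densities
\[
f_S(s)=1-\tfrac12\operatorname{sgn}(s-\tfrac12)\,|s-\tfrac12|^\alpha,\qquad f_B(b)=f_S(1-b).
\]
The joint density is $\alpha$-H\"older and at least $1/4$. The seller's distribution function $F_S$ is concave, so the hypotheses of part (i) hold. Almost everywhere,
\[
\partial_pH=f_S(p)\,\Xi(p,q)-\lambda F_S(p)F_S(1-q),\qquad\text{where }\ \Xi(p,q)=\int_q^1\big(b-p+\lambda(q-p)\big)f_B(b)\,db .
\]
Let $a^*=(\frac12,\frac12)$. The value $\Xi_0=\Xi(a^*)>0$ does not depend on $\lambda$. Choose $\lambda=\Xi_0/F_S(\frac12)^2$. Since $\Xi$ and $F_S$ are Lipschitz,
\[
\partial_pH=(f_S(p)-1)\,\Xi_0+O(|a-a^*|),
\]
and a symmetric formula holds for $q$. Integrating gives
\[
H(a)=H(a^*)-\frac{\Xi_0}{2(1+\alpha)}\big(|p-\tfrac12|^{1+\alpha}+|q-\tfrac12|^{1+\alpha}\big)+O(|a-a^*|^2).
\]
So $a^*$ is a strict local maximizer. By the log-concavity shown in part (i), it is the unique global one. Since $R_\cP(a^*)=0$, we have $H(a^*)=V(\cP)$. Compactness now gives the growth condition.\qed

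\subsection{Lower Bounds in Theorem~\ref{thm:uniform}}\label{app:uniform}

Theorem~\ref{thm:floor} gives $\Reg_T(\cP,C)=\Omega(C^{3/2}T^{-1/2})$. It remains to show $\Reg_T(\cP,C)=\Omega(\min\{C,C^{1/8}T^{5/8}\})$.

Let $X=\kappa_1\sqrt\eps$ and $\ell=\kappa_2\min\{\eps,\eps^{1/8}T^{-1/4}\}$. Here $\kappa_1$ is a small absolute constant, and $\kappa_2$ is small relative to $\kappa_1$. We use stationary environments $\cP_0,\dots,\cP_n$, and we write $H_k=G_{\cP_k}+\frac12R_{\cP_k}$. Since $B_T\ge0$, the expected GFT in $\cP_k$ is at most $\E_k\sum_tH_k(a_t)$. As before, $p=\frac12+u$ and $q=\frac12+v$.

\paragraph{A Plateau}
Let $\psi(u)=\max\{X^2-u^2,0\}/4$. Obtain $\cP_0$ by adding to the uniform density the terms
\[
\tfrac{32}3\,\psi'(s-\tfrac12)\,\I(b\ge\tfrac34)\qquad\text{and}\qquad\tfrac{32}3\,\psi'(\tfrac12-b)\,\I(s\le\tfrac14).
\]
Then $\|\cP_0-\cP\|=O(X^2)$. The first term changes the Lagrangian by
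\[
\frac{32}3\,\psi(u)\int_{\max\{q,3/4\}}^1\Big(b-\frac12+\frac{q-p}2\Big)db+O(X^3).
\]
This equals $\psi(u)+O(X^3)$ when $u^2+v^2\le16X^2$, and it is always at most $\frac73\psi(u)+O(X^3)$. The second term is symmetric.

Let $D=\frac18+\frac{X^2}2$. Use the first inequality of \eqref{eq:unif} when $u^2+v^2\le16X^2$, and the second otherwise. This gives
\[
H_0(a)\le D+O(X^3)-\tfrac1{200}\,\I(q>\tfrac34)\qquad\text{for all }a.
\]
The equality in \eqref{eq:unif} also gives $G_{\cP_0}(p,p)\ge D-O(X^3)$ whenever $|p-\frac12|\le X$.

\paragraph{Hidden Peaks}
Take $n=\lfloor2X/\ell\rfloor\ge12$ disjoint intervals $I_k\subseteq[\frac12-X,\frac12+X]$ of length $\ell$. Let $\chi_k$ equal $+1$ on the left half of $I_k$ and $-1$ on its right half. Let $\chi$ equal $+1$ on $[\frac78,1]$ and $-1$ on $[\frac34,\frac78)$. Both functions vanish elsewhere.

Obtain $\cP_k$ by adding $\frac12\chi_k(s)\chi(b)$ to the density of $\cP_0$. Then $\|\cP_k-\cP\|=O(X^2+\ell)\le\eps$.

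For $q\le\frac34$, this modification leaves the revenue unchanged and raises the GFT by $\frac1{128}\int_0^p\chi_k$. This increase vanishes outside $I_k$, and it peaks at the value $\ell/256$ in the middle of $I_k$. For $q>\frac34$, the Lagrangian changes by $O(\ell)\le1/200$.

Let $N_k$ count the rounds with $p_t\in I_k$, and let $N^\uparrow$ count those with $q_t>\frac34$. Comparing with the best fixed price, the regrets in $\cP_0$ and in $\cP_k$ are at least
\begin{equation}\label{eq:two}
\tfrac1{200}\,\E_0N^\uparrow-O(X^3T)\qquad\text{and}\qquad\tfrac\ell{256}\,(T-\E_kN_k)-O(X^3T).
\end{equation}

\paragraph{Information}
The trade probabilities under $\cP_0$ and $\cP_k$ agree unless $p\in I_k$ and $q>\frac34$. For such pairs, both probabilities lie in $[(1-q)/8,1/2]$, and they differ by at most $\ell(1-q)/4$. The divergence between the two feedback bits is then $O(\ell^2)$.

Suppose that $\E_0N^\uparrow<\ell T$. By averaging, there is a $k$ such that $\E_0N_k\le3T/n$ and such that, under $\cP_0$, at most $3\ell T/n$ rounds in expectation have $p_t\in I_k$ and $q_t>\frac34$.

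By the chain rule, the divergence between the laws of the two histories is
\[
O(\ell^3T/n)=O(\ell^4T/X)=O(\kappa_2^4/\kappa_1)\le1/8 .
\]
Pinsker's inequality gives $\E_kN_k\le3T/n+T/4\le T/2$.

Whether or not $\E_0N^\uparrow<\ell T$, \eqref{eq:two} therefore gives $\Reg_T(\cP,C)\ge\ell T/512-O(X^3T)$. By Theorem~\ref{thm:floor}, $X^3T=O(\Reg_T(\cP,C))$. Hence
\[
\Reg_T(\cP,C)=\Omega(\ell T)=\Omega\big(\min\{C,C^{1/8}T^{5/8}\}\big),
\]
as required.\qed

\end{document}
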